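# Doubling the Team Replaces Correlation in Network Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network security game, officers occupy edges to catch an adversary who follows a path to a target. Officers who randomize independently, as in a Team-Maxmin Equilibrium (TME), can do worse than officers who correlate their actions. This paper asks how many additional officers make up the difference, assuming perfect detection. We first show that if the officers' sectors are fixed in advance, no constant number of officers per sector suffices. Second, if the sectors may be redrawn as arbitrary disjoint edge sets, then $2k$ independent officers match $k$ fully correlated officers, on every network and for all target values. Their sectors and strategies can be computed in polynomial time. With disjoint sectors $2k-2$ officers are not always enough, and even without sectors $2k-O(\log k)$ can be necessary. Third, for $k\le N\le 2k$, we show that $N$ unrestricted independent officers retain a fraction $2N/(N+2k)$ of the correlated catch probability at every target, and that this is optimal up to $O(\log k/k)$. In particular, for unrestricted officers and nonnegative payoffs, the worst-case price of uncorrelation over all team sizes is exactly $3/2$, below the standard bound $e/(e-1)$.

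## 1. Introduction

The Team-Maxmin Equilibrium (TME) describes a team whose members share a utility function but randomize independently against an adversary (von Stengel & Koller, 1997). If the members can synchronize their choices, the corresponding concept is the Correlated TME (CTME) (Basilico et al., 2017). A CTME is at least as good for the team, but it needs a joint random choice in every play.

Zhang & An (2020) motivate TMEs by the "sector integrity" policy of the New York police, under which officers patrol separate sectors independently. They compute TMEs in network security games where the officers have disjoint sets of edges. They also show that the known way of converting a CTME into independent strategies can lose arbitrarily much in general games, and they measure large losses on networks.

In their model, the officers and the sectors are given. A police department, however, decides how many officers to deploy and where the sector boundaries lie. This suggests a question: *how many officers under sector integrity are as good as $k$ perfectly correlated officers?* It is not clear that the answer is finite. Independent sampling multiplies escape probabilities, so it appears to need $\log(1/\varepsilon)$ times as many officers when a valuable target tolerates an escape probability of only $\varepsilon$.

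We first show that this obstacle is real if the adversary's actions are arbitrary sets, and also on networks if the sectors are fixed and staffed equally. Second, we show that it disappears on networks once the sectors can be redrawn: $2k$ officers always suffice, which is optimal up to one officer. Third, we determine what smaller teams can guarantee when their sectors may overlap. This shows that the factor 2 is asymptotically necessary even without sector integrity.

Table 1 lists the fraction of the correlated catch probability that can be guaranteed at all targets simultaneously. The guarantee in the first row is standard. The other two guarantees and the three matching examples are proved here.

| Independent team | Correlated benchmark | Fraction | Optimal |
|---|---|---|---|
| $\alpha$ officers in each of $k$ fixed sectors, $\alpha\in\mathbb N$ | one officer per sector | $1-e^{-\alpha}$ | as $k\to\infty$ |
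| $\alpha k$ officers, redrawn disjoint sectors, $1\le\alpha\le2$ | $k$ unrestricted officers | $\alpha/2$ | up to $1/(2k)$ |
| $\alpha k$ unrestricted officers, $1\le\alpha\le2$ | $k$ unrestricted officers | $2\alpha/(2+\alpha)$ | up to $O(\log k/k)$ |

*Table 1. Guarantees in network security games.*

## 2. Related Work

Basilico et al. (2017) introduce the price of uncorrelation, the ratio of the CTME value to the TME value. For nonnegative payoffs and $k$ teammates with $m$ actions each, it can reach $m^{k-1}$. Celli & Gatti (2018) study it in extensive-form games. Closest to our question, Jiang et al. (2013) quantify the loss from miscoordination between defenders who cover targets through schedules. These works keep the team fixed.

The best earlier guarantee that we know for our setting comes from independent sampling from the marginals, the standard correlation-gap argument (Agrawal et al., 2010; see also Jiang et al., 2013). With $N$ unrestricted officers it retains a fraction $1-(1-1/k)^N$. For $k\ge2$ this is below 1 for every $N$, and for large $k$ it is about $0.632$ at $N=k$ and $0.865$ at $N=2k$. We obtain $2/3$ and $1$.

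Washburn & Wood (1995) solve the single-inspector network game by minimum cuts. For correlated officers and unequal target values, Tsai et al. (2010) introduce a linear program over edge marginals and sample cuts by distance from the sources. We use their relaxation and this distance-level idea. Jain et al. (2011) solve the correlated game exactly by strategy generation, and recent work on related pursuit games is largely based on learning (Zhuang et al., 2026).

Comparing a restricted mechanism that has extra resources with an unrestricted one follows Bulow & Klemperer (1996) and Roughgarden & Tardos (2002). Li et al. (2020) use doubled resources in a different network defense model, to overcome computational hardness. Our packing step is the classical next-fit decreasing rule (Baker & Coffman, 1981).

## 3. Preliminaries

A network is a finite directed or undirected multigraph with edge set $E$, a set of sources, and a disjoint set of targets reachable from the sources. The adversary chooses a simple path $P$ from a source to a target $t$. Each officer occupies at most one edge, and the adversary is caught if $P$ contains an occupied edge. The team receives $R_t$ if he is caught and $Q_t\le R_t$ otherwise, and the game is zero-sum. Zhang & An (2020) use *damage payoffs*, where $R_t=0$ and $Q_t<0$. Payoffs are *nonnegative* if all $Q_t\ge0$.

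For a team strategy $x$, let $\pi_t(x)$ be the smallest catch probability of a path to $t$. Then $x$ guarantees
$$\min_t\{Q_t+(R_t-Q_t)\pi_t(x)\}.$$
We compare three optimal guarantees:

- $v_C(k)$ is the CTME value for $k$ officers who may use any edge.
- $v_I(N)$ is the TME value for $N$ officers who may use any edge.
- $v_S(N)$ is the largest TME value obtainable by confining $N$ officers to pairwise disjoint edge sets, called *sectors*.

Clearly $v_S(N)\le v_I(N)\le v_C(N)$. Sectors may depend on the payoffs and need not be connected. Allowing officers to be idle is only a convenience, since occupying an edge never hurts the team.

For independent officers, write $x_i(P)=\sum_{e\in P}x_i(e)$. Suppose that each $x_i$ is a sum of *pieces*, where a piece puts some probability $y$ on one edge. Since $1-\sum y\le\prod(1-y)$,
$$\Pr[\text{escape on }P]=\prod_i(1-x_i(P))\le\prod_{\text{pieces on }P}(1-y).\tag{1}$$

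A *marginal solution* for $k$ officers is a pair $(z,p)$ with $z\ge0$, $\sum_e z_e\le k$, $p_t\in[0,1]$, and $z(P)\ge p_t$ for every path $P$ to $t$. Every correlated strategy $\bar x$ gives one: let $z_e$ be the probability that $e$ is occupied and $p_t=\pi_t(\bar x)$. Hence
$$v_C(k)\le\max_{(z,p)}\min_t\{Q_t+(R_t-Q_t)p_t\}.\tag{2}$$
With distance variables, the right side is a linear program of polynomial size (Tsai et al., 2010).

Suppose $(z,p)$ is optimal in (2) and $\pi_t(x)\ge\beta p_t$ for all $t$. Then $x$ guarantees $v_C(k)$ if $\beta=1$. If payoffs are nonnegative, it guarantees $\beta v_C(k)$ for any $\beta\in[0,1]$.

Finally, $H_k=1+\frac12+\dots+\frac1k$. A *chain* is a sequence of nodes in which consecutive nodes are joined by a *layer* of parallel edges.

## 4. Officers with Disjoint Sectors

We first show two settings in which additional officers do not replace correlation. We then give an algorithm that redraws the sectors of a network.

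### 4.1. Limitations of Adding Officers

Suppose first that officers occupy points and the adversary picks a set from an arbitrary family. Then the independent-sampling guarantee cannot be improved.

**Proposition 1.** *For all $k\ge2$, $N\ge1$ and $\varepsilon>0$, there is a set family on which $k$ correlated officers guarantee catch probability at least $1-\varepsilon$, while $N$ independent officers guarantee at most $1-(1-1/k)^N+\varepsilon$.*

*Proof.* Take $M$ columns of $k$ points each. The adversary omits $s$ columns and picks one point in each other column. Correlated officers who fill a uniformly random column catch him with probability $1-s/M$.

Against independent officers, omit the $s$ columns with the largest expected numbers of officers. Every other column has expectation at most $N/s$. Form $P$ by picking a uniform point in each of them, independently. Then $x_i(P)$ has mean at most $1/k$ and variance at most $N/s$. Fix $\gamma\in(0,1/2)$. If $s>N^2/\gamma^2$, Chebyshev's inequality and a union bound give a set $P$ with $x_i(P)\le1/k+\gamma$ for all $i$. It escapes with probability at least $(1-1/k-\gamma)^N$. Choose $\gamma$ small, then $s$ large, then $M\ge s/\varepsilon$. □

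Now consider a network with fixed sectors, and compare one correlated officer per sector with $\alpha$ independent officers per sector. If each independent officer samples from the correlated marginal of the sector, a catch probability $p$ becomes at least $1-e^{-\alpha p}\ge(1-e^{-\alpha})p$. This cannot be improved either.

**Proposition 2.** *For every integer $\alpha\ge1$ and every $\varepsilon>0$, there is a network with one source, one target and fixed disjoint sectors with the following property. One correlated officer per sector guarantees catch probability at least $1-\varepsilon$, while $\alpha$ independent officers per sector guarantee at most $1-e^{-\alpha}+\varepsilon$.*

*Proof.* Let $M>s>\alpha$ be integers. For each $s$-element set $Z\subset[M]$, the network has a separate chain from the source to the target, with a layer $(Z,j)$ for each $j\notin Z$. A *type* is a function $f$ that assigns to every $j\in[M]$ an $s$-element set $f(j)\not\ni j$. There are $M^2$ sectors of each type. A sector of type $f$ has one edge in layer $(f(j),j)$ for each $j$, and these are all the edges.

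Correlated officers draw $j$ uniformly and all occupy their $j$th edges. This blocks every chain $Z\not\ni j$, so the catch probability is $1-s/M$.

Fix independent strategies, and let $z_e$ be the expected number of officers on $e$. Let $\mu(Z,j)$ be the $M$th smallest value of $z_e$ in layer $(Z,j)$. Let $\mu_j=\max_{Z\not\ni j}\mu(Z,j)$, attained at $Z=f(j)$. Each of the $M$ layers $(f(j),j)$ has fewer than $M$ edges with $z_e<\mu_j$. So some sector of type $f$ contains none of these edges, which gives $\sum_j\mu_j\le\alpha$.

Let $Z$ index the $s$ largest $\mu_j$, so that $\mu_j\le\alpha/s$ for $j\notin Z$. Each layer $(Z,j)$ has $M$ edges with $z_e\le\mu_j$, and they lie in distinct sectors. Since the chain has fewer than $M$ layers, we can greedily choose a path $P$ of such edges that meets each sector at most once. Then $x_i(P)\le\alpha/s$ for every $i$ and $\sum_i x_i(P)\le\alpha$. Using $1-y\ge e^{-y/(1-y)}$, the path escapes with probability at least $\exp(-\alpha/(1-\alpha/s))$. Choose $s$ large and then $M\ge s/\varepsilon$. □

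### 4.2. Matching a CTME by Redrawing Sectors

The network structure enters through the following lemma.

**Lemma 1.** *Let $(z,p)$ be a marginal solution for $k$ officers, let $\beta\in(0,1]$, and put $q_t=1-\beta p_t$. There are intervals $I_e=(a_e,b_e]\subseteq(0,1]$, possibly empty, of total length at most $\beta k$, such that the intervals of every path to $t$ cover $(q_t,1]$.*

*Proof.* Let $d(v)$ be the distance from the sources to $v$ under the lengths $z$, and call $\lambda(v)=\max\{0,1-\beta d(v)\}$ the level of $v$. Orient each undirected edge from its higher level to its lower level. For an edge $e$ from $v$ to $w$, put $I_e=(\lambda(w),\lambda(v)]$. Its length is at most $\beta z_e$.

A path to $t$ starts at level 1 and ends at level at most $q_t$. For $\tau\in(q_t,1]$, its first step to a level below $\tau$ uses an edge with $\tau\in I_e$. □

The number $q_t$ is the escape probability allowed at $t$. Guarding each edge independently with probability $1-a_e/b_e$ achieves it, but this is expensive at levels near 0. We therefore do so only above a threshold $\theta$, and we block the cut at level $\theta$ completely. Ignoring edges with empty intervals, define
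$$W(\theta)=|\{e:\theta\in I_e\}|+\sum_{e:\,a_e\ge\theta}\frac{b_e-a_e}{a_e},\qquad\theta\in(0,1].$$

**Algorithm 1** Sector Design

1. Given $(z,p)$ and $N\le2k$, compute the intervals of Lemma 1 with $\beta=N/(2k)$, and discard the empty ones.
2. Choose $\theta\in(0,1]$ minimizing $W(\theta)$.
3. Make each edge with $\theta\in I_e$ a sector whose officer always occupies it.
4. Give each edge with $a_e\ge\theta$ the size $y_e=1-a_e/b_e$.
5. Pack these edges into unit bins in decreasing order of size, opening a new bin whenever the next edge does not fit the current one.
6. Make each bin a sector whose officer occupies $e$ with probability $y_e$.

**Lemma 2.** *Line 5 uses at most $\lceil\sum_e y_e/(1-y_e)\rceil$ bins.*

*Proof.* Call $y/(1-y)$ the weight of an item of size $y$. Suppose a bin is closed by an item of size $y'$. Its contents have total size greater than $1-y'$, and each of them has size at least $y'$. So their total weight exceeds 1. The last bin has positive weight. Hence, if there are any items, the number of bins minus one is less than the total weight. □

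**Theorem 1.** *Let $1\le N\le2k$, and let $(z,p)$ be a rational marginal solution for $k$ officers. In polynomial time, Algorithm 1 returns at most $N$ disjoint sectors and an independent strategy $x$ with $\pi_t(x)\ge\frac N{2k}p_t$ for every target $t$. Apart from the running time, the same holds for real marginal solutions.*

*Proof.* Each edge contributes $b_e-a_e$ to the integral of the first term of $W$. It contributes at most $a_e\cdot(b_e-a_e)/a_e=b_e-a_e$ to the integral of the second term, and nothing if $a_e=0$. Therefore
$$\int_0^1W(\theta)\,d\theta\le2\sum_e(b_e-a_e)\le2\beta k=N.$$
So the chosen threshold has $W(\theta)\le N$. It is found in polynomial time because $W$ changes only at interval endpoints. Since $y_e/(1-y_e)=(b_e-a_e)/a_e$, Lemma 2 shows that there are at most $\lceil W(\theta)\rceil\le N$ sectors.

Let $P$ be a path to $t$. If $\theta\in I_e$ for some $e\in P$, the adversary is caught with certainty. Otherwise $\theta\le q_t$ by Lemma 1, and every interval of $P$ that meets $(q_t,1]$ has $a_e\ge\theta$. These intervals cover $(q_t,1]$. By (1), the escape probability is at most
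$$\prod_{e\in P:\,a_e\ge\theta}\frac{a_e}{b_e}=\exp\Big(-\sum_{e\in P:\,a_e\ge\theta}\int_{I_e}\frac{d\tau}\tau\Big)\le q_t.\qquad\square$$

**Corollary 1.** *In every network security game, $v_S(2k)\ge v_C(k)$. For rational payoffs, sectors and strategies for $2k$ officers that guarantee $v_C(k)$ can be computed in polynomial time. If $E$ is partitioned into $J$ precincts and every sector must lie within one precinct, then $2k+J-1$ officers suffice.*

*Proof.* Apply Theorem 1 with $N=2k$ to an optimal solution of (2). For the last claim, run Line 5 separately in each precinct. Rounding up $J$ weights separately costs at most $J-1$ additional bins. □

In particular, the $k$ sectors of any game in the model of Zhang & An (2020) can be subdivided into at most $3k-1$ sectors whose TME value is at least the original CTME value. By Proposition 2, the additional officers cannot in general be spread equally over the original sectors.

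Theorem 1 is optimal up to one officer.

**Proposition 3.** *For $N\ge\max\{1,k-1\}$, there is a game with nonnegative payoffs in which $0<v_S(N)\le\frac{N+1}{2k}v_C(k)$. For $k\ge2$, there is a game with damage payoffs in which $v_S(2k-2)<v_C(k)$.*

*Proof.* Join one source directly to $N+1$ targets. Correlated officers on a uniformly random $k$-set of edges catch with probability $k/(N+1)$. With $N$ sectors, some edge is unguarded or two edges share an officer, so the best guaranteed catch probability is $1/2$. Use $(R_t,Q_t)=(1,0)$ for the first claim. Use $(R_t,Q_t)=(0,-1)$ and $N=2k-2$ for the second. □

## 5. Officers with Overlapping Sectors

The example in Proposition 3 uses the disjointness of the sectors. We now let every officer use every edge, and determine the loss caused by independence alone.

### 5.1. Limitations of Independent Officers

An officer who is not on one edge of a path is more likely to be on a later one, which can help the team. The next lemma shows that on a narrowing chain this effect saves only logarithmically many officers.

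**Lemma 3.** *Consider a chain that starts at a source and has $n\le L$ layers, where layer $j$ has $l_j=L-j+1$ edges. Suppose that, for every $j$ with $l_j\ge2$, independent officers catch every path through the first $j$ layers with probability at least $j/L$. Then the expected number of officers on the chain is at least $n-H_L$.*

*Proof.* We build a path through the layers with $l_j\ge2$. Let $r_j$ be the probability that its first $j$ edges are unoccupied, with $r_0=1$. Conditional on this event the officers remain independent. Let $\Phi_j$ be the conditional expected number of officers on layers after $j$, with $\Phi_j=0$ if $r_j=0$.

Suppose $r_{j-1}>0$, and condition on the first $j-1$ edges being unoccupied. Choose the edge of layer $j$ with the smallest expected number $z_j$ of officers. Let $\zeta_i$ be the probability that officer $i$ is on this edge, and let $\varphi_i\le1-\zeta_i$ be the probability that this officer is on a later layer. Then
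$$\Phi_{j-1}\ge l_jz_j+\sum_i\varphi_i,\qquad r_j\ge r_{j-1}(1-z_j).$$
If $r_j>0$, then
$$\Phi_j=\sum_i\frac{\varphi_i}{1-\zeta_i}\le\sum_i(\varphi_i+\zeta_i).$$
Whether or not $r_j>0$, it follows that $\Phi_{j-1}-\Phi_j\ge(l_j-1)z_j$. By assumption $r_{j-1}\le l_j/L$, so
$$\Phi_{j-1}-\Phi_j\ge L\,(1-1/l_j)(r_{j-1}-r_j).$$
This also holds when $r_{j-1}=0$.

The coefficients $1-1/l_j$ are nonnegative and decreasing. The partial sums of $r_{j-1}-r_j$ satisfy $1-r_j\ge j/L$. Summation by parts gives $\Phi_0\ge\sum_j(1-1/l_j)\ge n-H_L$, where a layer with $l_j=1$ contributes zero. □

**Theorem 2.** *(a) For all $k,N\ge1$, there is a game with nonnegative payoffs and $v_C(k)>0$ in which*
$$v_I(N)\le\Big(\frac{2N}{N+2k}+\frac{2H_k+4}k\Big)v_C(k).$$
*(b) For every $k\ge3$, there is a game with damage payoffs in which $v_I(N)\ge v_C(k)$ requires $N\ge2(k-1-H_{k-1})$.*

*Proof.* Let $1\le n\le k-1$ with $n\equiv k-1\pmod2$, and put $L=(k+n-1)/2$. Attach two copies of the chain of Lemma 3 to one source. Note that $l_j+l_{n+1-j}=k$. So $k$ correlated officers can draw $j\in[n]$ uniformly, and block layer $j$ of one chain and layer $n+1-j$ of the other. Every path through the first $j$ layers of either chain is then caught with probability $j/n$.

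(b) Take $n=L=k-1$. For $j<n$, make the node after layer $j$ in each chain a target with $R_t=0$ and $Q_t=-1/(1-j/n)$. Then $v_C(k)\ge-1$. Guaranteeing $-1$ requires the hypothesis of Lemma 3 on both chains, so $N\ge2(n-H_n)$.

(a) Let $n$ be the least integer greater than $N/2+H_k$ with $n\equiv k-1\pmod 2$. Then $0\le n-1-N/2\le H_k+1$. The function $\psi(y)=2y/(k+y)$ has slope at most $2/k$ on $[0,\infty)$, and $\psi(N/2)=2N/(N+2k)$. Therefore
$$\frac{2n}{k+n-1}\le\psi(n-1)+\frac2k\le\frac{2N}{N+2k}+\frac{2H_k+4}k.$$
If $n>k-1$, the left side is at least 1, and a game with a single edge proves the claim.

Otherwise, for each $j\in[n]$, make the node after layer $j$ in each chain a target with $R_t=n/j$ and $Q_t=0$. Then $v_C(k)\ge1$. If $v_I(N)\ge n/L$, Lemma 3 applies to both chains and gives $N\ge2(n-H_k)>N$, a contradiction. Hence $v_I(N)<n/L=2n/(k+n-1)$. □

### 5.2. Attaining the Bound

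Fix $k\le N<2k$ and a marginal solution $(z,p)$ for $k$ officers. Put
$$\beta=\frac{2N}{N+2k},\qquad\delta=1-\beta\in(0,1/3],\qquad q_t=1-\beta p_t\ge\delta.$$
For $w\in(\delta,1]$, let $K(w)$ be a smallest edge set that meets every path to a target with $q_t<w$. We use the same $K(w)$ whenever the set of such targets is the same. Then $c(w)=|K(w)|$ is a nondecreasing step function. By Lemma 1, $c(w)\le|\{e:w\in I_e\}|$, and so
$$\int_\delta^1c(w)\,dw\le\beta k=\frac{N(1+\delta)}2.\tag{3}$$

We distribute two kinds of probability mass. A *lump* must be given to one officer, while *divisible* mass can be shared among officers in any way.

The *base plan* places divisible mass $dw/w$ on every edge of $K(w)$, for all $w\in(\delta,1]$. With $g(w)=c(w)/w$, its total mass is $G=\int_\delta^1g$.

For $\delta\le h<u\le1$, the *plan $(h,u)$* removes the contribution of the levels $w\in(h,u]$. Instead, it places one lump of size $y=1-h/u$ on every edge of $K(u)$. Its total mass is
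$$m(h,u)=G-\int_h^ug+(u-h)g(u).\tag{4}$$

**Lemma 4.** *Suppose that $G\le N$, or that some plan has $m(h,u)\le N$ and $c(u)\le N\lfloor1/y\rfloor$. Then $N$ independent officers can achieve $\pi_t(x)\ge\beta p_t$ for all $t$.*

*Proof.* Give each officer at most $\lfloor1/y\rfloor$ lumps, if there are any, and use the remaining capacity for the divisible mass. By (1), divisible mass $\mu$ on a path contributes a factor of at most $e^{-\mu}$ to its escape probability.

A path to $t$ meets $K(w)$ for every $w>q_t$. In the base plan, or if $q_t\ge u$, it collects divisible mass at least $\ln(1/q_t)$. If $q_t<u$, it collects a lump and divisible mass at least $\ln(1/u)+\max\{0,\ln(h/q_t)\}$. Its escape probability is then at most $u\cdot(h/u)\cdot\min\{1,q_t/h\}\le q_t$. □

We next select a family of plans whose lumps can always be packed. The function $u\ln(1/u)$ decreases on $[1/2,1]$ from a value above $1/3$ to 0. Let $u^*\in(1/2,1)$ solve $u^*\ln(1/u^*)=\delta$, and put $u_0=\max\{u^*,2\delta\}$. The *admissible* plans are
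$$(\delta,u)\ \text{ for }\delta<u\le u_0,\qquad(u/2,u)\ \text{ for }u_0<u\le1.$$

**Lemma 5.** *Every admissible plan with $m(h,u)\le N$ satisfies $c(u)\le N\lfloor1/y\rfloor$.*

*Proof.* For the plan $(u/2,u)$, we have $y=1/2$ and $N\ge c(u)/2$.

For the plan $(\delta,u)$, we have $y=1-\delta/u$. Since $c$ is nondecreasing,
$$N\ge m(\delta,u)\ge c(u)\big(y+\ln(1/u)\big).$$
The function $u\ln(1/u)$ is concave and is at least $\delta$ at both $\delta$ and $u^*$. So for $u\le u^*$ we have $y+\ln(1/u)\ge1$, and hence $c(u)\le N$.

If $u^*<u\le2\delta$, then $1/2<u\le2/3$ and $1/3\le y\le1/2$. Hence $y+\ln(1/u)\ge1/2$, and $c(u)\le2N\le N\lfloor1/y\rfloor$. □

**Lemma 6.** *The base plan or some admissible plan has mass at most $N$.*

*Proof.* Suppose not, and put $\eta=G-N>0$. Define the Lipschitz function
$$D(u)=\frac1\eta\Big(\int_\delta^ug-G\,\frac{u-\delta}{1-\delta}\Big),$$
which vanishes at $\delta$ and at 1. Integration by parts gives
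$$\int_\delta^1c=\int_\delta^1u\,g(u)\,du=\frac{G(1+\delta)}2-\eta\int_\delta^1D.$$
We will show that $\int_\delta^1D<(1+\delta)/2$. Then $\int_\delta^1c>N(1+\delta)/2$, contradicting (3).

By (4), for almost every $u$ the admissible plan $(h,u)$ satisfies
$$D(u)-D(h)-(u-h)D'(u)<1.\tag{5}$$
The left side of (5) is unchanged if an affine function is subtracted from $D$.

On $(\delta,u_0]$, inequality (5) says that $(D(u)-1)/(u-\delta)$ is strictly increasing. Let $\ell$ be the affine function with $\ell(\delta)=1$ and $\ell(u_0)=D(u_0)$, and put $F=D-\ell$. Then $F<0$ on $[\delta,u_0)$ and $F(u_0)=0$.

For $u>u_0$, we have $\delta\le u/2<u_0$, so $F(u/2)\le0$. Inequality (5) now gives $F(u)-\frac u2F'(u)<1$ almost everywhere. Thus $(F(u)-1)/u^2$ is increasing on $[u_0,1]$. With $A=1-F(1)=1+\ell(1)$, we obtain
$$F(u)\le1-Au^2\quad\text{on }[u_0,1].$$
Taking $u=u_0$ shows that $A\le u_0^{-2}$. Since $\int_\delta^1\ell=(1-\delta)A/2$,
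$$\int_\delta^1D<A\Big(\frac{1-\delta}2-\frac{1-u_0^3}3\Big)+1-u_0.$$
The bracket is positive because $\delta\le1/3$, so we may replace $A$ by $u_0^{-2}$. The resulting bound is at most $(1+\delta)/2$ exactly when
$$1+3u_0^2-4u_0^3\le3\delta(1+u_0^2).\tag{6}$$

To verify (6), put $s=1-u_0\in(0,1/2)$. Since $u_0\ge u^*$,
$$\delta\ge u_0\ln(1/u_0)\ge u_0\Big(s+\frac{s^2}2+\frac{s^3}3\Big).$$
Expanding in $s$ gives
$$3u_0(1+u_0^2)\Big(s+\frac{s^2}2+\frac{s^3}3\Big)-(1+3u_0^2-4u_0^3)=s^3(1-2s)\Big(1-\frac s2+\frac{s^2}2\Big)\ge0.$$
This proves (6). □

**Theorem 3.** *Let $k\le N\le2k$, and let $(z,p)$ be a marginal solution for $k$ officers. Then $N$ unrestricted independent officers have a strategy $x$ with*
$$\pi_t(x)\ge\frac{2N}{N+2k}\,p_t\quad\text{for every target }t.$$
*In particular, for nonnegative payoffs, $v_I(N)\ge\frac{2N}{N+2k}v_C(k)$.*

*Proof.* For $N<2k$, combine Lemmas 4–6. For $N=2k$, use Theorem 1. The statement about values follows from (2). □

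**Corollary 2.** *Take suprema over all $k$ and all network security games with nonnegative payoffs and $v_C(k)>0$. Then*
$$\sup\frac{v_C(k)}{v_I(k)}=\frac32,\qquad\sup\frac{v_C(k)}{v_S(k)}=2.$$
*If both teams are confined to the same fixed disjoint sectors, with one officer in each, the supremum of the ratio of a positive CTME value to the TME value is $e/(e-1)$.*

*Proof.* The first equality follows from Theorems 2(a) and 3 with $N=k$. The second follows from Theorem 1 and Proposition 3 with $N=k$. For the last claim, use the sampling bound preceding Proposition 2, and Proposition 2 itself with $\alpha=1$ and $(R_t,Q_t)=(1,0)$. □

## 6. Conclusion and Future Work

In network security games with perfect detection, the worst-case cost of giving up correlation is asymptotically a doubling of the team. The doubled team can also keep sector integrity, provided that its sectors can be redrawn. Given independence, sector integrity adds only $O(\log k)$ to the worst-case number of officers needed to match $k$ correlated ones.

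Two lower-order gaps remain. With disjoint sectors, we do not know whether the worst-case number is $2k-1$ or $2k$. Without sectors, we do not know whether a logarithmic saving over $2k$ is always possible. Our results are worst-case bounds, and we have not evaluated them experimentally. Connected sectors and imperfect detection are natural next cases.
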